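\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\lambda\mathrm{LL}}
\newcommand{\lo}{\multimap}
\newcommand{\wi}{\mathbin{\&}}
\newcommand{\oc}{{!}}
\newcommand{\af}{\text{\S}}
\newcommand{\pr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\lett}[2]{\mathtt{let}\ #1=#2\ \mathtt{in}\ }
\newcommand{\Fl}{\mathrm{flops}}
\newcommand{\Tm}{\mathrm{time}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\s}[1]{\mathsf{#1}}
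\newcommand{\dpl}{\mathbin{\dot+}}
\newcommand{\dti}{\mathbin{\dot*}}

\title{JAX Autodiff for Higher-Order Programs\\ of the Linear $\lambda$-Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
JAX computes gradients by composing forward differentiation, unzipping and transposition. Giusti and Pagani expressed these transformations in a linear $\lambda$-calculus $\LL$ and proved them sound and work preserving on a first-order fragment. They left open the case of general terms.

We extend the three transformations to all $\LL$ programs whose inputs and outputs are tuples of reals, with subterms of arbitrary types. The translations take polynomial time and their target is $\LL$ itself, with no new type or rule. Under call-by-value evaluation, transposition adds at most one flop per output. With binary primitives, a gradient costs at most six times the flops of the program, plus one. The total time overhead is polylogarithmic for programs of bounded order.

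The transformations are modular up to one parameter: to handle programs whose flop count and interface size are at most $N$, they send types of depth $d$ to types of depth $O(d+\log^*N)$. We prove that depth $\Omega(\log^*N)$ is necessary for every modular transposition that has constant call-by-value overhead and relies only on the laws of commutative semirings.
\end{abstract}

\section{Introduction}

Let $P$ be a program computing a function from $\R^n$ to $\R$. Automatic differentiation (AD) in JAX obtains the gradient of $P$ in three stages \cite{radul}. The forward transformation $\cF$ pairs $P$ with its derivative, which is a linear map. Unzipping $\cU$ moves the non-linear work in front of this map, and $\cT$ transposes the map. The program $\cT(\cU(\cF(P)))$ is useful because none of the stages increases the number of floating-point operations, or \emph{flops}, by more than a constant factor.

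Giusti and Pagani \cite{gp} carried out these stages in $\LL$, a $\lambda$-calculus whose types are formulas of linear logic. Their main theorems state that $\cF$, $\cU$ and $\cT$ are sound and preserve a static workload $\mathcal W$. In particular, for a program $S$ with linear part $L\lo H$,
\[
\mathcal W(\cT(S))+\dim L\le \mathcal W(S)+\dim H .
\]
These theorems concern a fragment in which primal data are tuples of reals and function variables stand for first-order linear maps. Moreover, $\mathcal W$ bounds flops only for \emph{safe} terms, which have no numeric operation under $\oc$ and share no function variable between the components of an additive pair. So a numeric subroutine that is called twice is already out of scope. The conclusion of \cite{gp} raises the problem of treating general $\LL$ terms at a reasonable workload.

The difficulty comes from closures. The cotangent of a closure has a component for each captured real, and the type of the closure does not tell how many there are. The usual remedies are existential types, recursive data types or state, and $\LL$ has none of them. One can unfold the whole program into a first-order circuit, but this may produce code of non-elementary size.

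We solve the problem for call-by-value evaluation. We define $\cF$, $\cU$ and $\cT$ on \emph{all} terms that have the input and output types considered in \cite{gp}. They are computed in polynomial time, they return $\LL$ terms of the expected linear types, and they are sound. With binary primitives they satisfy (Theorems~\ref{th:F}, \ref{th:U} and~\ref{th:T})
\begin{equation}\label{eq:main}
\begin{gathered}
\Fl(\cF(P))\le 6\,\Fl(P),\qquad \Fl(\cU(S))\le\Fl(S),\\
\Fl(\cT(S))+\ell(S)\le \Fl(S)+\dim H .
\end{gathered}
\end{equation}
Here $\ell(S)$ counts the coordinates of $L$ that reach an output, so it equals $\dim L$ unless an input is discarded.

\paragraph*{Benefits of this work.}
Both restrictions of \cite{gp} are lifted: programs may have any order, and they may duplicate functions through $\oc$ or through $\wi$. We also bound the non-numeric steps, which $\mathcal W$ ignores (Proposition~\ref{prop:trans}). Since $\mathcal W$ is not a flop bound for unsafe terms, we count the flops actually performed by one fixed strategy. We make no claim about other strategies.

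The construction depends on one integer $k$. For fixed $k$, each subterm is translated independently of its context, and the result is correct as long as the flop count and the interface size stay below a tower of exponentials of height $k$. A suitable $k$ can be read off the program. Some such parameter is unavoidable: a transposition that uses only semiring laws, and translates closed terms to types that depend only on their source types, has polynomial overhead (Theorem~\ref{th:lower}). Among transpositions that use only semiring laws, the type depth of ours is optimal up to a constant factor (Corollary~\ref{cor:depth}).

\paragraph*{Contents of the paper.}
Section~\ref{sec:ll} recalls $\LL$ and fixes the cost model. Section~\ref{sec:tapes} shows how to store and run a linear circuit inside $\LL$, and Section~\ref{sec:trans} how to record one. Sections~\ref{sec:F}, \ref{sec:U} and~\ref{sec:T} treat the three transformations. Section~\ref{sec:lower} gives the lower bound. Proofs are in the appendices.

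\paragraph*{Related work.}
The closest works are \cite{gp} and the first-order analysis of Radul et al.\ \cite{radul} on which it builds. For circuits, the cost of transposition and of gradients is classical \cite{kkb,bs}, and our flop count for a reversed tape is the classical one.

Efficient reverse AD for higher-order programs is known for richer target languages. Brunel, Mazza and Pagani \cite{bmp} add a rewriting rule, linear factoring. Wang et al.\ \cite{wang} use references and delimited continuations. Krawiec et al.\ \cite{krawiec} and Smeding and V\'ak\'ar \cite{sv-dual} use integer identifiers with finite maps or arrays, and reach constant time overhead with mutable arrays. Our tracing translation is their identifier-passing translation, and is not new. The cotangents of closures are studied in \cite{curry} and in \cite{sv-chad}, which restores efficiency by defunctionalisation or by existential types. The recent paper \cite{lsv} proves denotational correctness of reverse AD with variants in a simply typed target. What we add is that no extension of $\LL$ is needed, that the result can be typed linearly, that arbitrary linear programs can be transposed, and the matching bound on types.

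Several tools are borrowed. We use continuation passing \cite{plotkin}, monadic translations \cite{moggi} and the logarithmic method \cite{besa}. Representing large numbers as functions from positions to bits goes back at least to \cite{mairson,jones}; see also \cite{kop}. We arrange it so that the cost follows the size of the numbers and not the capacity of their type. The use of finite models to limit simply typed terms follows \cite{hk}.

\section{Brief summary of $\LL$}\label{sec:ll}

\subsection{Syntax and Type System}
The types, patterns and terms of $\LL$ \cite{gp} are:
\begin{align*}
A,B&::=\R\mid 1\mid\top\mid A\otimes B\mid A\wi B\mid A\lo B\mid \oc A\\
p,p'&::=x\mid \oc x\mid ()\mid (p,p')\mid\pr{p,p'}\\
M,M'&::=x\mid\lambda p.M\mid MM'\mid()\mid(M,M')\mid\pr{}\mid\pr{M,M'}\mid\oc M\mid r\mid f\mid{\dpl}\mid{\dti}
\end{align*}
Variables carry their types. The constants are the numerals $r:\R$, the primitives $f:\oc\R\otimes\oc\R\lo\oc\R$, and ${\dpl}:\R\wi\R\lo\R$ and ${\dti}:\R\lo\R\lo\R$. We take primitives to be binary. Each is differentiable and comes with primitives $\partial_1f,\partial_2f$.

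An environment is a set of typed patterns. We write $\oc\Gamma$ when all of them have the form $\oc x$, and commas for disjoint unions. Constants are typed in the empty environment. The other rules are:
\begin{gather*}
x:A\vdash x:A\qquad \oc x:\oc A\vdash x:A\qquad \vdash():1\qquad \Delta\vdash\pr{}:\top\qquad\Delta\vdash 0:\R\\[4pt]
\frac{\oc\Gamma\vdash M:A}{\oc\Gamma\vdash\oc M:\oc A}\qquad
\frac{\Delta\vdash M:B}{\oc x:\oc A,\Delta\vdash M:B}\qquad
\frac{\Delta\vdash M:B}{():1,\Delta\vdash M:B}\qquad
\frac{p:A,\Delta\vdash M:B}{\Delta\vdash\lambda p.M:A\lo B}\\[4pt]
\frac{\oc\Gamma,\Delta\vdash M:A\lo B\quad\oc\Gamma',\Delta'\vdash M':A}{\oc\Gamma\cup\oc\Gamma',\Delta,\Delta'\vdash MM':B}\qquad
\frac{\oc\Gamma,\Delta\vdash M:A\quad\oc\Gamma',\Delta'\vdash M':B}{\oc\Gamma\cup\oc\Gamma',\Delta,\Delta'\vdash(M,M'):A\otimes B}\\[4pt]
\frac{p:A,p':A',\Delta\vdash M:B}{(p,p'):A\otimes A',\Delta\vdash M:B}\qquad
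\frac{\Delta\vdash M:A\quad\Delta\vdash M':B}{\Delta\vdash\pr{M,M'}:A\wi B}\qquad
\frac{p_i:A_i,\Delta\vdash M:B}{\pr{p_1,p_2}:A_1\wi A_2,\Delta\vdash M:B}
\end{gather*}
We abbreviate $(\lambda p.M')M$ by $\lett pM M'$, and set $\af A=1\wi A$ and $\af M=\pr{(),M}$. The \emph{depth} of a type is the height of its syntax tree. Its \emph{order} is $0$ on atoms and $\max(\ord A+1,\ord B)$ on $A\lo B$; for the other connectives it is the largest order of a component.

\subsection{Evaluation and Workload}
Values and evaluation contexts are
\begin{align*}
W&::=r\mid f\mid{\dpl}\mid{\dti}\mid{\dti}\,r\mid\lambda p.M\mid()\mid\pr{}\mid(W,W')\mid\pr{W,W'}\mid\oc W\\
\mathcal E&::=[\,]\mid\mathcal EM\mid W\mathcal E\mid(\mathcal E,M)\mid(W,\mathcal E)\mid\pr{\mathcal E,M}\mid\pr{W,\mathcal E}\mid\oc\mathcal E .
\end{align*}
A step contracts, in an evaluation context, either $(\lambda p.M)W\to M\{W/p\}$ or a \emph{flop}:
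\[
f(\oc r,\oc r')\to\oc(f(r,r')),\qquad {\dpl}\pr{r,r'}\to r+r',\qquad {\dti}\,r\,r'\to rr' .
\]
On closed terms this call-by-value strategy is one of the safe reductions of \cite{gp}. No step inspects a numeral. Hence the sequence of flops, and the origin of each operand, do not depend on the numerals. They form the \emph{circuit} of the evaluation.

Primal types are $E::=\R\mid1\mid\oc E\otimes\oc E$ and tangent types are $L,H::=\R\mid\top\mid L\wi H$. Their \emph{dimension} is the number of occurrences of $\R$. The tangent type $\s t(E)$ is obtained from $E$ by erasing $\oc$ and replacing $\otimes,1$ with $\wi,\top$.

\begin{definition}[Programs]
Let $\oc\Sigma=\oc x_1:\oc E_1,\dots,\oc x_n:\oc E_n$. A \emph{primal program} is any term $\oc\Sigma\vdash P:\oc E$. A \emph{linear program} is any term $\oc\Sigma\vdash S:\oc E\otimes\af(L\lo H)$.
\end{definition}

To \emph{run} a program, substitute values for $\Sigma$ and evaluate. For a linear program this \emph{first phase} returns $(\oc W,\af F)$, and a \emph{second phase} evaluates $Fu$ for a value $u:L$. We call $W$ the primal result and $u\mapsto Fu$ the linear part.

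We write $\Fl(M)$ for the number of flops in a run. We write $\Tm(M)$ for the number of term and pattern constructors visited in a run by an environment-based evaluator, where reading a variable or forming a closure costs one. The \emph{interface size} $\iota(M)$ is the total tree size of the types in the judgement of $M$. The size $|M|$ counts $\iota(M)$, the constructors of $M$ and its type annotations, which are stored with sharing. Let $\ord(M)$ be the largest order of the type of a subterm, and let
\[
N(M)=\Fl(M)+\iota(M)+2,\qquad \tow(0)=1,\qquad\tow(k+1)=2^{\tow(k)} .
\]
The least $k$ with $N\le\tow(k)$ is $\log^*N$. The letter $c$ denotes absolute constants, which may change from line to line.

\begin{proposition}[Height]\label{prop:height}
There is $c$ such that $N(M)\le\tow(k(M))$ for every program $M$, where $k(M)=\ord(M)+\log^*|M|+c$.
\end{proposition}

In a general linear program, the syntax does not show which operand of a product is the tangent. We therefore decide this during the run. A numeral is \emph{active} if it is a coordinate of $u$ or the result of a flop with an active operand, and \emph{passive} otherwise.

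\begin{lemma}[Linearity]\label{lem:lin}
In the run of a linear program:
\begin{enumerate}
\item no primitive $f$ has an active operand, and no product has two active operands;
\item a passive numeral that is added to an active one is $0$;
\item a passive coordinate of $Fu$ is $0$.
\end{enumerate}
\end{lemma}

Our running example is a closure that captures $m$ tangents and is called $q$ times. Let $g$ be a primitive, $a_1,\dots,a_q$ numerals and $\R^m$ the $m$-fold additive product. Put
\begin{align*}
\s{Lib}_m&=\lambda\pr{u_1,\dots,u_m}.\lambda\oc z_0.\ \lett{\oc z_1}{g(\oc\theta_1,\oc z_0)}\cdots\\
&\qquad\qquad\lett{\oc z_m}{g(\oc\theta_m,\oc z_{m-1})}z_1\dti u_1\dpl\cdots\dpl z_m\dti u_m ,\\
\s{Cl}_q&=\lambda y.\ y\,\oc a_1\dpl\cdots\dpl y\,\oc a_q\ :\ (\oc\R\lo\R)\lo\R ,\\
S_{m,q}&=(\oc(),\ \af\lambda u.\,\s{Cl}_q(\s{Lib}_m\,u))\ :\ \oc1\otimes\af(\R^m\lo\R),
\end{align*}
with primal inputs $\theta_1,\dots,\theta_m$. This program performs $3mq-1$ flops. It lies outside the fragment of \cite{gp}, and it is not safe because $y$ is shared.

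\section{Tapes in $\LL$}\label{sec:tapes}

Fix $k$ and $2\le N\le\tow(k)$. A quantity is \emph{small} if it is at most $c^{k+1}(\log_2N)^c$. All proofs for this section are in Appendix~\ref{app:tapes}.

\subsection{An Auxiliary Language}
We write the bookkeeping in a simply typed call-by-value language $\Lambda$, with types
\[
X,Y::=1\mid\s{Bool}\mid X\times Y\mid X\to Y\mid[A].
\]
The \emph{foreign type} $[A]$ holds closed $\LL$ values of type $A$. Every term $\oc x_1:\oc A_1,\dots,\oc x_n:\oc A_n\vdash M:A$ gives a \emph{foreign operation} from $[A_1],\dots,[A_n]$ to $[A]$, which evaluates $M$. There is no recursion and there are no recursive types.

\begin{lemma}[Elimination of Booleans]\label{lem:cps}
For each $\LL$ type $O$ there is a syntax-directed translation of $\Lambda$ into $\LL$, of linear size, with the following properties. A type $X$ of depth $d$ goes to a type $X^\circ$ of depth $O(d+\mathrm{depth}(O)+1)$, with $[A]^\circ=A$ and $(X\times Y)^\circ=\oc X^\circ\otimes\oc Y^\circ$. A value $v:X$ goes to a value $v^\circ:X^\circ$, whose free variables are exponential. If $t:X$ and $X^\circ=O$, then $t$ gives a term $\s{run}(t):O$ that returns the translation of the value of $t$. It performs the same flops as $t$, in at most $c$ times the time.
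\end{lemma}

A \emph{library} is a list of definitions $x=v$ of values. We translate it to a prefix of bindings $\lett{\oc x}{\oc v^\circ}$.

\begin{lemma}[Data]\label{lem:data}
With a library of size $O((k+1)^2)$ and types of depth $O(k+1)$, the language $\Lambda$ provides the following, without flops.
\begin{enumerate}
\item Recursive definitions. They are correct for $O(\log N)$ nested calls, and the overhead of each call is small.
\item A type $\s{Nat}$ of numbers of size $O(N)$, with $0$, $1$, sum, truncated difference, halving and comparison, each in small time.
\item Sequences of length $O(N)$. Reading the length or an entry takes small time. Filtering $n$ entries takes $n$ tests and $n+1$ times a small time.
\item Accumulators of $O(N)$ entries. Appending an entry, or converting to a sequence, takes small time.
\end{enumerate}
This holds for any bounded number of recursive definitions and entry types, provided the types involved have depth $O(k+1)$ and default values of size $O(k+1)$.
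\end{lemma}

\subsection{Tables}
Tangents are linear, so they cannot be placed under $\oc$ and $\Lambda$ cannot handle them. We keep them in linear closures indexed by keys. The keys come from a second use of Lemma~\ref{lem:cps}, with the answer type
\[
\s{Sel}=((1\lo\R)\wi(1\lo\R))\lo\R .
\]
Let $\s{Key}$ be $\s{Nat}^\circ$ for $O=\s{Sel}$.

\begin{lemma}[Keys]\label{lem:keys}
There are a $\Lambda$ function $\s{key}:\s{Nat}\to[\s{Key}]$ and a $\LL$ term $\s{less}:\oc\s{Key}\lo\oc\s{Key}\lo\s{Sel}$, both running in small time without flops. On the keys of $i$ and $t$, the term $\s{less}$ returns $\lambda\pr{a,b}.a()$ if $i<t$, and $\lambda\pr{a,b}.b()$ otherwise. The keys of $0,\dots,n$, for $n\le N$, can also be defined by a library of size polynomial in $n+k$, evaluated in $n+1$ times a small time.
\end{lemma}

Put $\s{Tab}=\oc\s{Key}\lo\R$, $\s{Row}=\s{Tab}\lo\R$ and $\s{Blk}=\s{Tab}\lo\s{Tab}$. Figure~\ref{fig:kernel} lists the linear combinators. Their parameters are exponential variables, so each of them is a foreign operation. Their typing uses only additive sharing: whenever a table occurs twice, it occurs in the two components of a pair $\pr{-,-}$.

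\begin{figure}[t]
\begin{align*}
\s{join}(t)&=\lambda\pr{T,U}.\lambda\oc i.\ \s{less}\,\oc i\,\oc t\,\pr{\lambda().T\,\oc i,\ \lambda().U\,\oc i}&&:\s{Tab}\wi\s{Tab}\lo\s{Tab}\\
\s{zero}&=\lambda T.0&&:\s{Row}\\
\s{read}(i)&=\lambda T.\,T\,\oc i&&:\s{Row}\\
\s{scale}(w,F)&=\lambda T.\,w\dti FT&&:\s{Row}\\
\s{add}(F,G)&=\lambda T.\,FT\dpl GT&&:\s{Row}\\
\s{cell}(F)&=\lambda T.\ \lett x{FT}\lambda\oc i.x&&:\s{Blk}\\
\s{seq}(s,t,B,C)&=\lambda T.\ \lett{\pr{T',U}}{\pr{T,BT}}\\
&\qquad\qquad\s{join}(t)\pr{U,\ C(\s{join}(s)\pr{T',U})}&&:\s{Blk}
\end{align*}
\caption{Linear combinators. Here $i,s,t:\s{Key}$, $w:\R$, $F,G:\s{Row}$ and $B,C:\s{Blk}$.}\label{fig:kernel}
\end{figure}

A \emph{table} is a value built by $\s{join}$ from leaves $\lambda\oc i.r$, where $r$ is a numeral. Its \emph{height} is the nesting depth of $\s{join}$. Reading a table follows one branch and performs no flop. From now on we identify a number with its key.

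\subsection{Compiling a Tape}
A \emph{tape} is a multigraph on nodes $0,\dots,n-1$ whose edges $i\to j$ satisfy $i<j$. An edge may carry a real weight; an edge without one counts as weight $1$. The first $\ell$ nodes are \emph{inputs} and have no incoming edge. The last $h$ nodes, disjoint from these, are \emph{outputs} and have no outgoing edge. Given values for the inputs, the value of any other node is the weighted sum of the values at the tails of its incoming edges. This defines a linear map $\R^\ell\to\R^h$.

A node is \emph{reached} if there is a path to it from an input, possibly empty. Let $\varepsilon$ be the number of edges with a reached tail, and $\mu$ the number of these that carry a weight. Let $\nu$ be the number of reached nodes that are not inputs. The \emph{cost} of the tape is $\mu+\varepsilon-\nu$.

\begin{proposition}[Compilation]\label{prop:compile}
There is a $\Lambda$ function that takes a tape with $O(N)$ nodes and edges and returns, without flops, a value $B:\s{Blk}$ with the following property. Let $T$ be a table of height $O(\log N)$ holding the inputs at keys $0,\dots,\ell-1$. Then $BT$ evaluates to a table of height $O(\log N)$ holding the outputs at keys $0,\dots,h-1$, and the number of flops is exactly the cost of the tape. Building $B$ and evaluating $BT$ each take $N$ times a small time.
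\end{proposition}

\section{The Tracing Translation}\label{sec:trans}

We translate an arbitrary $\LL$ term into $\Lambda$, so that running it records a tape. A \emph{name} is a node or the mark $\bot$; its type is $\s{Name}=\s{Bool}\times\s{Nat}$. A \emph{state}, of type $\s{St}$, consists of the next free node and an accumulator of edges. On types we set
\begin{gather*}
\R^\dagger=[\R]\times\s{Name},\qquad 1^\dagger=\top^\dagger=1,\qquad(\oc A)^\dagger=A^\dagger,\\
(A\otimes B)^\dagger=(A\wi B)^\dagger=A^\dagger\times B^\dagger,\qquad(A\lo B)^\dagger=A^\dagger\to\s{St}\to B^\dagger\times\s{St}.
\end{gather*}
On patterns, $\dagger$ erases $\oc$ and identifies the two kinds of pair. A term $M:A$ becomes a value $M^\dagger:\s{St}\to A^\dagger\times\s{St}$, written with the unit $\s{ret}$ and the sequencing of the state monad:
\begin{gather*}
x^\dagger=\s{ret}\,x,\qquad r^\dagger=\s{ret}(r,\bot),\qquad()^\dagger=\pr{}^\dagger=\s{ret}(),\qquad(\oc M)^\dagger=M^\dagger,\\
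(\lambda p.M)^\dagger=\s{ret}(\lambda p^\dagger.M^\dagger),\qquad(MM')^\dagger=(x\leftarrow M^\dagger;\ y\leftarrow M'^\dagger;\ x\,y),\\
(M,M')^\dagger=\pr{M,M'}^\dagger=(x\leftarrow M^\dagger;\ y\leftarrow M'^\dagger;\ \s{ret}(x,y)).
\end{gather*}
The constants $f$, $\dpl$ and $\dti$ are implemented in one of two ways, given in Sections~\ref{sec:F} and~\ref{sec:U}. Both use two operations on the state:
\begin{itemize}
\item $\s{plus}(i,j)$ creates a node with edges without weight from $i$ and $j$. If one argument is $\bot$, it creates nothing and returns the other.
\item $\s{times}(w,i)$ creates a node with an edge of weight $w$ from $i$. If $i=\bot$, it creates nothing and returns $\bot$.
\end{itemize}

Each transformation wraps $M^\dagger$ in a $\Lambda$ term $\s{main}:[\s{Tab}]\times[\s{Blk}]$. This term reserves the input nodes and runs $M^\dagger$. For each coordinate of the tangent result it then creates an output node, with an edge without weight from the name of that coordinate unless the name is $\bot$. It returns a table of the primal results, together with the compilation of the tape or of its reverse.

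Let $\s{tab}(y_0,\dots,y_{n-1})$ be a balanced tree of $\s{join}$s with leaves $\lambda\oc i.y_j$; for $n=0$ it is $\lambda\oc i.0$. We apply Lemma~\ref{lem:cps} with $O=\oc\s{Tab}\otimes\oc\s{Blk}$, which depends only on $k$. The transformed program consists of the libraries, then bindings that unpack $\Sigma$ into scalars, and then
\begin{equation}\label{eq:wrap}
\lett{(\oc T,\oc B)}{\s{run}(\s{main})}
\bigl(\s{out}(T),\ \af\lambda p.\ \lett U{B\ \s{tab}(p)}\s{out}'(U)\bigr).
\end{equation}
Here $p$ is an additive pattern with a variable at each leaf, and $\s{tab}(p)$ uses its real variables. The term $\s{out}(T):\oc E$ is the nested tuple whose real entries are $\oc(T\,\oc0),\oc(T\,\oc1),\dots$. The term $\s{out}'(U)$ is the additive tuple with entries $U\,\oc0,U\,\oc1,\dots$, and $\pr{}$ at leaves of type $\top$.

\begin{proposition}[Size, time and modularity]\label{prop:trans}
Let $\mathcal X_k$ be one of the transformations $\cF_k,\cU_k,\cT_k$ defined below, and let $M$ be a program in its domain with $N=N(M)\le\tow(k)$.
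\begin{enumerate}
\item $\mathcal X_k(M)$ is a well-typed $\LL$ program, computed in time polynomial in $|M|+k$.
\item $\Tm(\mathcal X_k(M))\le c\cdot\Tm(M)+c^{k+1}N(\log_2N)^c$.
\item A subterm $M':A$ is translated to the value $(M'^\dagger)^\circ$, which does not depend on the context of $M'$. Its type depends only on $A$ and $k$, and has depth $O(\mathrm{depth}(A)+k+1)$.
\end{enumerate}
\end{proposition}

We write $\cF,\cU,\cT$ for the instances with $k=k(M)$. By Proposition~\ref{prop:height}, the hypothesis $N(M)\le\tow(k)$ then holds for every program, and the translations take polynomial time. For programs of bounded order, $c^{k(M)}$ is $O(\log|M|)$, so the time overhead is polylogarithmic in $N+|M|$.

\section{Forward}\label{sec:F}

For a primal program $P$, the term $\s{main}$ gives the $i$-th scalar of $\Sigma$ the name $i$. The constants act on two arguments $(r,i)$ and $(r',j)$ by the chain rule:
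\begin{align*}
f&:\quad\bigl(f(r,r'),\ \s{plus}(\s{times}(\partial_1f(r,r'),i),\s{times}(\partial_2f(r,r'),j))\bigr),\\
{\dpl}&:\quad\bigl(r+r',\ \s{plus}(i,j)\bigr),\\
{\dti}&:\quad\bigl(rr',\ \s{plus}(\s{times}(r',i),\s{times}(r,j))\bigr).
\end{align*}
The result of $P^\dagger$ supplies both the primal results and the names of the outputs. Compiling the tape in \eqref{eq:wrap} defines $\cF_k(P)$.

\begin{theorem}[Type, soundness and workload of $\cF$]\label{th:F}
Let $\oc\Sigma\vdash P:\oc E$ be a primal program with $N(P)\le\tow(k)$. Then
\[
\oc\Sigma\vdash\cF_k(P):\oc E\otimes\af\bigl(\s t(E_1)\wi\cdots\wi\s t(E_n)\lo\s t(E)\bigr).
\]
Its primal result is that of $P$, its linear part is the derivative of $P$ at the given input, and $\Fl(\cF_k(P))\le6\,\Fl(P)$.
\end{theorem}

\section{Unzipping}\label{sec:U}

For a linear program $S$, the term $\s{main}$ runs both phases of $S$ at once. The scalars of $\Sigma$ get the name $\bot$, and the $i$-th coordinate of $u$ is represented by $(0,i)$. On two arguments named $\bot$, a constant performs its flop and names the result $\bot$. On other arguments $(r,i)$ and $(r',j)$ it performs no flop and returns:
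\[
{\dpl}:\ (0,\s{plus}(i,j)),\qquad
{\dti}:\ \begin{cases}(0,\s{times}(r,j))&\text{if }i=\bot,\\(0,\s{times}(r',i))&\text{if }j=\bot.\end{cases}
\]
The remaining cases return $(0,\bot)$; by Lemma~\ref{lem:lin} they never arise. We call the recorded tape the \emph{tape of $S$}. Compiling it in \eqref{eq:wrap} defines $\cU_k(S)$.

\begin{theorem}[Type, soundness and workload of $\cU$]\label{th:U}
Let $S$ be a linear program with $N(S)\le\tow(k)$. Then $\cU_k(S)$ has the type, the primal result and the linear part of $S$, and $\Fl(\cU_k(S))\le\Fl(S)$. Every flop of its second phase is a sum or a product with an active operand.
\end{theorem}

\section{Transpose}\label{sec:T}

The \emph{reverse} of a tape has an edge $n-1-j\to n-1-i$ for each edge $i\to j$, with the same weight. We define $\cT_k(S)$ like $\cU_k(S)$, except that $\s{main}$ compiles the reverse of the tape of $S$. Accordingly, $\s{tab}(p)$ and $\s{out}'$ in \eqref{eq:wrap} list the coordinates of $H$ and $L$ in reverse order.

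An active numeral in the run of $S$ is \emph{live} if the circuit has a path, possibly empty, from it to a coordinate of $Fu$. Let $\ell(S)$ be the number of live coordinates of $u$, and $h(S)$ the number of active coordinates of $Fu$. Let $\omega(S)$ be the number of \emph{wasted} flops: those whose result is active but not live, together with the sums of an active and a passive numeral.

\begin{theorem}[Type, soundness and workload of $\cT$]\label{th:T}
Let $\oc\Sigma\vdash S:\oc E\otimes\af(L\lo H)$ with $N(S)\le\tow(k)$. Then $\oc\Sigma\vdash\cT_k(S):\oc E\otimes\af(H\lo L)$. Its primal result is that of $S$, and its linear part is the transpose of the linear part of $S$. Moreover
\[
\Fl(\cT_k(S))+\ell(S)=\Fl(S)+h(S)-\omega(S)\le\Fl(S)+\dim H .
\]
\end{theorem}

In the running example nothing is wasted, $\ell(S_{m,q})=m$ and $h(S_{m,q})=1$. So $\cT(S_{m,q})$ performs exactly $3mq-m$ flops.

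\paragraph*{Skipping unzipping.}
Since $\cT$ accepts every linear program, unzipping remains optional, as in \cite{gp}. Composing the three theorems gives the following.

\begin{corollary}[Gradients]
For every primal program $\oc\Sigma\vdash P:\oc\R$, both $\cT(\cF(P))$ and $\cT(\cU(\cF(P)))$ are computed in polynomial time. Applied to the cotangent $1$, they give the value and the gradient of $P$ in at most $6\,\Fl(P)+1$ flops.
\end{corollary}

\section{Comparison with Translations of Fixed Type}\label{sec:lower}

The transformations of \cite{gp} need no parameter: the type of a translated term depends only on its judgement. We show that this cannot be kept at constant overhead, already on the running example, by any method that uses only semiring laws. The proofs are in Appendix~\ref{app:lower}.

Let $\mathbb F$ be the free commutative semiring with uninterpreted primitives. Its elements are polynomials with coefficients in $\mathbb N$ in the \emph{atoms} $\theta_i$, $a_j$, $v$ and $f(x,y)$, for $x,y\in\mathbb F$. Distinct expressions of these forms are distinct atoms. Primitives for sum and product, if present, may be read as the semiring operations; $g$ is uninterpreted. Put $z_{0j}=a_j$ and $z_{ij}=g(\theta_i,z_{i-1,j})$.

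\begin{definition}
A \emph{semiring transpose} of $S_{m,q}$ is a program $S':\oc1\otimes\af(\R\lo\R^m)$, with the same primal inputs, such that:
\begin{itemize}
\item its numerals are natural numbers or the symbols $a_j$;
\item run over $\mathbb F$ on the cotangent $v$, it returns $(v\sum_jz_{ij})_{1\le i\le m}$.
\end{itemize}
It \emph{splits at a type $B$} if $S'=D[C]$, where $C$ is a closed term of type $B$ and no $a_j$ occurs in the context $D[\,]$.
\end{definition}

This is what one gets when the closed client $\s{Cl}_q$ is translated separately, to a term $C$ of type $B$. Nothing else is assumed about $C$ or $D$. Define
\begin{gather*}
\|\R\|=4,\qquad\|1\|=\|\top\|=1,\qquad\|\oc A\|=\|A\|,\\
\|A\otimes B\|=\|A\wi B\|=\|A\|\,\|B\|,\qquad\|A\lo B\|=2^{\|A\|\,\|B\|}.
\end{gather*}

\begin{theorem}[Fixed types]\label{th:lower}
Let $K\ge2^{\|B\|}$ be an integer and let $q\ge2Km^{2K}$. Every semiring transpose $S'$ of $S_{m,q}$ that splits at $B$ satisfies
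\[
\Fl(S')\ \ge\ \tfrac18\,q\,m^{1+1/K}\ \ge\ \tfrac1{24}\,m^{1/K}\,\Fl(S_{m,q}).
\]
\end{theorem}

For fixed $B$ and $q=2Km^{2K}$, the overhead is thus a positive power of $\Fl(S_{m,q})$.

\begin{corollary}[Optimal depth]\label{cor:depth}
For each integer $\gamma\ge1$ there is $c_\gamma$ with the following property. Suppose that every $S_{m,q}$ with $N(S_{m,q})\le N$ has a semiring transpose that splits at a type of depth at most $d$ and performs at most $\gamma(\Fl(S_{m,q})+1)$ flops. Then $d\ge\frac12\log^*N-c_\gamma$.

Conversely, $\cT_{\log^*N}$ yields such transposes with $\gamma=1$ and $d=O(\log^*N)$.
\end{corollary}

\section{Conclusion}

Forward differentiation, unzipping and transposition extend from the first-order fragment of \cite{gp} to all $\LL$ programs over tuples of reals. They stay inside $\LL$ and satisfy the call-by-value bounds \eqref{eq:main}. They require types of depth $O(\log^*N)$, which is optimal for modular semiring transposition with constant overhead.

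Two questions remain. Our proof of Theorem~\ref{th:lower} uses the absence of cancellation, and we do not know whether subtraction allows a translation of fixed type. Also, the tracing translation threads one state through the program, so it loses the parallel structure that \cite{gp} preserves by skipping unzipping. We do not know how to keep that structure at higher order.

\appendix

\section{$\LL$}

We use two published results.
\begin{itemize}
\item \emph{Subject reduction} \cite{gp}. The typing of a possibly open $\LL$ term is preserved by flops and by steps $(\lambda p.M)V\to M\{V/p\}$ in which $V$ has the shape of $p$. Here a variable pattern accepts any term, and $\oc x$ accepts any term $\oc M'$.
\item \emph{Length of reductions} \cite{schw,beck}. There is an absolute constant $c$ such that the following holds in the pure simply typed $\lambda$-calculus. If a term has size $s$ and its subterms have types of order at most $d$, then each of its $\beta$-reduction sequences has length at most the $(d+c)$-fold exponential of $s$.
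\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:height}]
Using $\mathtt{let}$ to supply the inputs, a run of $M$ is the evaluation of a closed term of size $O(|M|)$ and order at most $\ord(M)+2$. We flatten this term into the pure calculus over one base type $o$.

A type becomes a non-empty list of simple types. The types $\R$, $1$ and $\top$ become $(o)$, the modality $\oc$ is erased, and both products become concatenation. If $A$ and $B$ become $(A_1,\dots,A_n)$ and $(B_j)_j$, then $A\lo B$ becomes $(A_1\to\cdots\to A_n\to B_j)_j$. Orders do not increase, and the lists have length $2^{O(|M|)}$.

A pattern becomes a list of variables, and a term a list of terms. Pairs become concatenations and $\oc$ is erased. The $j$-th component of $\lambda p.M$ is $\lambda\vec x.M_j$, and that of $MM'$ is $M_jM'_1\cdots M'_n$. Numerals, $()$ and $\pr{}$ become a free variable $z$. The constants $f,\dpl,\dti$ become $\lambda xy.z$. The total size is $2^{O(|M|^2)}$.

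Since no list is empty, each evaluation step reduces some component by at least one $\beta$-step, and the others by zero or more. So $\Fl(M)$ is at most the sum of the longest reduction lengths of the components. The cited bound and $\iota(M)\le|M|$ give the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
The first phase has no active numeral and returns a closed $F:L\lo H$. Let $\Gamma_0$ be the environment $\oc\pi:\oc(\R\lo\R),\ e:\R$, with fresh variables. In each term of the second phase, replace every active numeral by $\pi e$. We show by induction on the run that the resulting term has type $H$ in $\Gamma_0$, and that claims 1 and 2 hold at each step.

Initially the argument of $F$ is an additive tuple with leaves $\pi e$ and $\pr{}$. It has type $L$ in $\Gamma_0$.

A flop on passive numerals preserves typing by subject reduction. So does a $\beta$-step: a pattern of type $\R$ is a variable, so it accepts $\pi e$.

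Consider a flop with an active operand. It is not under a binder, and both $\pi$ and $e$ are free in it, so it is typed in $\Gamma_0$.
\begin{itemize}
\item It is not an application of $f$, since the linear variable $e$ cannot be free under $\oc$.
\item It is not ${\dti}\,(\pi e)\,(\pi e)$, since $e$ cannot be free on both sides of an application.
\item If it is a sum with a passive operand $r$, then the rule for $\wi$ types $r$ in an environment containing $e$. Only the numeral $0$ has such a typing.
\end{itemize}
The redex therefore has type $\R$ in $\Gamma_0$. So does $\pi e$, which replaces it. This completes the induction.

The final value is an additive tuple typed in $\Gamma_0$. Each of its leaves is typed in an environment containing $e$, which proves claim 3.
\end{proof}

\section{Tapes}\label{app:tapes}

\begin{proof}[Proof of Lemma~\ref{lem:cps}]
This is Plotkin's continuation-passing translation \cite{plotkin}, with every variable exponential. Complete the translation of types by $1^\circ=1$ and
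\[
(X\to Y)^\circ=\oc X^\circ\lo\oc(\oc Y^\circ\lo O)\lo O,\qquad\s{Bool}^\circ=\oc(1\lo O)\lo\oc(1\lo O)\lo O .
\]
Name intermediate results by $\mathtt{let}$, and expand nested patterns. For $t:X$ and a variable $\oc\kappa:\oc(\oc X^\circ\lo O)$, define $t^\kappa:O$ together with the translation of values:
\begin{align*}
x^\circ&=x,\qquad()^\circ=(),&v^\kappa&=\kappa\,\oc v^\circ,\\
(v,w)^\circ&=(\oc v^\circ,\oc w^\circ),&(v\,w)^\kappa&=v^\circ\,\oc w^\circ\,\oc\kappa,\\
(\lambda x.t)^\circ&=\lambda\oc x.\lambda\oc\kappa.t^\kappa,&(\lett xst)^\kappa&=\lett{\oc\kappa'}{\oc(\lambda\oc x.t^\kappa)}s^{\kappa'},\\
\s{true}^\circ&=\lambda\oc a.\lambda\oc b.a(),&(\lett{(x,y)}vt)^\kappa&=\lett{(\oc x,\oc y)}{v^\circ}t^\kappa,\\
\s{false}^\circ&=\lambda\oc a.\lambda\oc b.b(),&(\s{if}\ v\ s\ t)^\kappa&=v^\circ\,\oc(\lambda().s^\kappa)\,\oc(\lambda().t^\kappa).
\end{align*}
A foreign operation $M$, applied to variables, becomes $\kappa\,\oc M$. All free variables are exponential, so every promotion is allowed and the terms are well typed.

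By induction on the evaluation of $t$ to $v$, the term $t^\kappa$ evaluates to the call $\kappa\,\oc v^\circ$. Each clause visits a bounded number of new constructors. A conditional runs only the selected branch. A foreign operation is evaluated exactly once, because $\oc M$ is evaluated before it is passed to $\kappa$. So we can take $\s{run}(t)=\lett{\oc\kappa}{\oc(\lambda\oc x.x)}t^\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:data}]
Put $k'=k+c$, with $c$ large enough that $\tow(k')$ exceeds all the quantities $O(N)$ in use.

\emph{1. Recursion.} Let $X$ be a function type and let $F=\lambda y.\lambda x.t$ have type $X\to X$. Every value of type $X$ \emph{unrolls $F$ to depth $0$}. A value $v$ \emph{unrolls $F$ to depth $d+1$} if each call $v\,w$ reduces without flops to $t\{v'/y,w/x\}$, for some $v'$ that unrolls $F$ to depth $d$. The time taken by the $r$-th of these nested reductions is the $r$-th \emph{delay}. Such a value implements the recursive definition $y=\lambda x.t$ up to the given nesting depth.

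Let $\ast$ be a default value and $X'=(X\to X)\to X$. Define
\begin{gather*}
\s{fix}^0_X=\lambda F.F(F\ast),\qquad\s{fix}^{j+1}_X=\lambda F.\ \s{fix}^j_{X'}\,Z\,F,\\
\text{where}\quad Z=\lambda V.\lambda G.\ G\bigl(\lambda x.\,V\,(\lambda y.G(Gy))\,x\bigr)\ :\ X'\to X'.
\end{gather*}
Let $t_0=2$ and $t_{j+1}=2^{t_j}-1$, so that $t_j>\tow(j)$. We claim that the value of $\s{fix}^j_XF$ unrolls $F$ to depth $t_j$, with $r$-th delay $\delta_j(r)\le c(j+1)r$. The evaluation of $\s{fix}^j_XF$ is counted in the first delay.

This is clear for $j=0$. For the induction step, put $G_0=F$ and $G_{i+1}=\lambda y.G_i(G_iy)$. A call $G_iv$ applies $F$ to $v$ exactly $2^i$ times, in time $O(2^i)$. Its result performs $2^i$ unrollings with constant delay and then continues as $v$. The induction hypothesis for $Z$ gives values $V_0,\dots,V_{t_j}$, where $V_0$ is the value of $\s{fix}^j_{X'}Z$, such that for $i<t_j$
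\[
V_i\,G_i\quad\text{reduces to}\quad G_i(\lambda x.V_{i+1}G_{i+1}x)
\]
with delay $\delta_j(i+1)$. We get $1+2+\dots+2^{t_j-1}=t_{j+1}$ unrollings. The $r$-th delay is constant unless $r=2^i$, in which case it is at most $\delta_j(i+1)+cr$. Since $i+1\le r$, the claim follows.

We use $\s{fix}^{k'}$. It has size $O(k')$ and increases the depth of types by $O(k')$.

\emph{2. Numbers.} Let $\s{Nat}_0$ be the triples of Booleans, representing the numbers below $n_0=8$, with operations defined by cases. Let
\[
\s{Nat}_{j+1}=\s{Nat}_j\times(\s{Nat}_j\to\s{Bool}),\qquad n_{j+1}=2^{n_j-2}.
\]
Then $n_j\ge\tow(j)+4$. A number below $n_{j+1}$ is represented by its bit length and its bit function. The bit function is a chain built from $\lambda x.\s{false}$ by
\[
\s{link}(i,b,\beta)=\lambda x.\ \s{if}\ x=i\ \s{then}\ b\ \s{else}\ \beta\,x .
\]
Each operation is the school algorithm, written as one loop over the positions from $0$ to the larger length of the arguments. At each position the loop reads the bits it needs and updates a Boolean carry or comparison flag. When the result is a number, it also evaluates the new bit, links it to a fresh chain, and updates the length if the bit is $1$. Each level adds $O(k')$ code.

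Suppose that all numbers at level $j+1$ are at most $n<n_{j+1}$, and let $b$ be the bit length of $n$. Then all chains have at most $b+1$ links, and all numbers at level $j$ are at most $b+1<n_j$. An operation makes $O(b+1)$ recursive calls and $O((b+1)^2)$ operations at level $j$. So its time satisfies
\begin{equation}\label{eq:rec}
\tau_{j+1}(n)\le c\,(b+1)^2\,\bigl(\tau_j(b+1)+k'\bigr).
\end{equation}
Since $\log^3(b+3)=O(\log(n+2))$, induction gives $\tau_j(n)\le c^{j+1}k'\log^3(n+2)$ for a larger $c$. Take $\s{Nat}=\s{Nat}_{k'}$.

\emph{3. Sequences.} A sequence is a pair of a length and an access function. The singleton of a value $x$ is $(1,\lambda i.x)$, and the empty sequence is $(0,\lambda i.\ast)$. Concatenation is
\[
(n,\alpha)\cdot(n',\alpha')=\bigl(n+n',\ \lambda i.\ \s{if}\ i<n\ \s{then}\ \alpha\,i\ \s{else}\ \alpha'(i-n)\bigr).
\]
We keep the nesting depth of concatenations at $O(\log N)$, so access takes small time. To filter a sequence, recurse on the two halves of its index range and concatenate the results. At a single index, read the entry and return a singleton or the empty sequence. The result is balanced and does not call the old access function. The same recursion copies a sequence or maps a function over it.

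\emph{4. Accumulators.} An accumulator is a sequence of blocks whose lengths are strictly decreasing powers of two, where a block of length $2^i$ has nesting depth $i$. To append $x$, start with its singleton as the current block. While the last stored block has the length of the current one, remove it by decrementing the length of the accumulator, and concatenate it with the current block. Then add the current block at the end and copy the sequence of blocks. There are $O(\log N)$ blocks, so this takes small time. Concatenating all blocks gives a sequence of nesting depth $O(\log N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:keys}]
Translate the library of numbers with $O=\s{Sel}$. Let $\s{less}$ be $\lambda\oc i.\lambda\oc t.\s{run}(\dots)$, where the $\Lambda$ term compares $i$ with $t$ and returns one of the two selectors as a foreign constant.

The representation of a number is built from Boolean constants, pairs, $\lambda x.\s{false}$ and $\s{link}$. Each of these constructors is a value with free variables. Its translation is a $\LL$ value with exponential free variables, so it is a foreign operation that takes constant time. Define $\s{key}_j:\s{Nat}_j\to[\s{Nat}_j^\circ]$ by cases for $j=0$. At level $j+1$, convert the length with $\s{key}_j$, and rebuild the chain with the translated constructors, converting each position with $\s{key}_j$. The result is the translation of a representation of the same number, and the time obeys \eqref{eq:rec}. Take $\s{key}=\s{key}_{k'}$.

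For the last claim, define level by level the translated representations of all numbers that are at most $n$ and below $n_j$. Each is a value of size $O(\log(n+2))$ over the definitions of the previous level.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compile}]
For predicates on $\s{Nat}$, write $\rho\bowtie_t\rho'$ for $\lambda i.\ \s{if}\ i<t\ \s{then}\ \rho\,i\ \s{else}\ \rho'\,i$. We define $\s{go}(s,t,\mathcal A,\rho)$ for $\ell\le s<t\le n$. Here $\mathcal A$ is the sequence of edges with head in $[s,t)$, and $\rho$ tells which nodes below $s$ are reached. The result is a pair $(\rho',B)$ such that:
\begin{itemize}
\item $\rho'$ tells which nodes of $[s,t)$ are reached;
\item if a table $T$ holds the values of the nodes below $s$, then $BT$ evaluates to a table of height at most $\lceil\log_2(t-s)\rceil$ holding the values of the nodes of $[s,t)$.
\end{itemize}

If $t=s+1$, keep the edges of $\mathcal A$ with a reached tail. The others contribute $0$. Turn an edge from $i$ into $\s{read}(i)$, or into $\s{scale}(w,\s{read}(i))$ if it has weight $w$. Combine these rows by a balanced tree of $\s{add}$, or take $\s{zero}$ if there are none. Let $B$ be the $\s{cell}$ of this row. Let $\rho'$ be the constant predicate that tells whether some edge was kept.

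If $t>s+1$, let $m$ be the midpoint and split $\mathcal A$ into $\mathcal A_1,\mathcal A_2$ by comparing heads with $m$. Compute
\[
(\rho_1,B_1)=\s{go}(s,m,\mathcal A_1,\rho),\qquad(\rho_2,B_2)=\s{go}(m,t,\mathcal A_2,\rho\bowtie_s\rho_1),
\]
and return $(\rho_1\bowtie_m\rho_2,\ \s{seq}(s,m,B_1,B_2))$. This block evaluates $U=B_1T$ once. It passes to $B_2$ the table $\s{join}(s)\pr{T,U}$, which holds the values of the nodes below $m$. It then joins the two results at $m$. So the invariant holds.

Let $B_{\mathrm{in}}$ be the block for $[\ell,n)$, with all edges and the predicate $\lambda i.\s{true}$. It remains to renumber the outputs. Combine the blocks $\s{cell}(\s{read}(n-h+i))$, for $i<h$, in a balanced tree $B_{\mathrm{out}}$, using $\s{seq}(n,m,-,-)$ at a split point $m$. All keys read are below $n$, so each leaf reads from the table given to $B_{\mathrm{out}}$. For an empty range, in either construction, use $\s{cell}(\s{zero})$. Finally let $B=\s{seq}(0,0,B_{\mathrm{in}},B_{\mathrm{out}})$. No key is below $0$, so this is the composition of the two blocks.

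Each cell is evaluated exactly once, and reads perform no flop. A node with $d\ge1$ kept edges costs $d-1$ sums, and one product for each kept edge with a weight. The other nodes cost nothing. The total is $\mu+\varepsilon-\nu$.

The recursion tree has $O(N)$ nodes and depth $O(\log N)$, and each edge is filtered at most twice per level. Passing to a right child adds one $\bowtie$ and one $\s{join}$ above objects of logarithmic height. So all predicates and tables have height $O(\log N)$, and each query takes small time. This gives both time bounds.
\end{proof}

\section{Translation}

We use the following simulation. Evaluate $M$ with numerals replaced by elements of $\R^\dagger$, and flops replaced by their stateful implementations. If $M$ evaluates to $W$, then $M^\dagger$ evaluates to the translation of $W$, with the same sequence of calls to these implementations and the same final state. This follows by induction on the evaluation: each clause for $\dagger$ evaluates the same subterms, in the same order, as the contexts $\mathcal E$. Since evaluation never inspects a numeral, the calls follow the circuit of $M$ gate by gate.

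\begin{proof}[Proof of Proposition~\ref{prop:trans}]
1. Forgetting linearity turns a typing of $M$ into a simple typing, so $M^\dagger$ and $\s{main}$ are typed in $\Lambda$. Lemma~\ref{lem:cps} types $\s{run}(\s{main})$ in an exponential environment. In \eqref{eq:wrap}, the variables $T$ and $B$ are exponential, which justifies the promotions in $\s{out}(T)$ and the use of $\af$. The term $\s{tab}(p)$ shares $p$ additively at each $\s{join}$ and projects one variable at each leaf. If $p$ has no real variable, it is typed by the rule for $0$. Likewise $\s{out}'(U)$ shares $U$ additively.

Both translations are syntax directed and of linear size. The libraries and the rest of \eqref{eq:wrap} have size polynomial in $k+\iota(M)$. Type annotations are computed bottom-up, with sharing.

2. Each constructor visited in the run of $M$ costs $O(1)$ in the simulation. Each flop adds $O(1)$ nodes and edges, in small time, so the tape has size $O(N)$. Reversing it, compiling it and running the block take $N$ times a small time, by Lemma~\ref{lem:data} and Proposition~\ref{prop:compile}. So do the libraries and the $O(\iota(M))$ operations on the interface. Lemma~\ref{lem:cps} multiplies the time by a constant.

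3. Both translations are syntax directed. The types $\s{Name}$, $\s{St}$ and $O$ depend only on $k$ and have depth $O(k+1)$.
\end{proof}

\section{Forward, Unzipping and Transpose}

The typings follow from the proof of Proposition~\ref{prop:trans}. In a recorded tape, suppose that $\s{plus}$ created $a$ nodes and $\s{times}$ created $s$ nodes, and that $h'$ outputs have an incoming edge. All these nodes are reached, by induction on their numbers. So the cost of the tape is
\begin{equation}\label{eq:fwd}
s+(2a+s+h')-(a+s+h')=a+s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:F}]
Each wire of the circuit of $P$ is a differentiable function of the inputs. We claim that the simulation represents it by a pair $(r,i)$ in which $r$ is its value, and the value of node $i$ on input $u$ is its derivative in direction $u$. Here $\bot$ has value $0$. This holds for inputs and numerals, and the chain rule preserves it at each gate. Proposition~\ref{prop:compile} then gives soundness.

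A flop of $P$ causes at most three flops in the first phase and creates at most three nodes. By \eqref{eq:fwd}, the total is at most $6\,\Fl(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:U}]
We claim that a passive numeral $r$ is represented by $(r,\bot)$, and an active numeral by a pair $(0,i)$ such that its value, for every $u$, is that of node $i$. This holds for the inputs. By claim 1 of Lemma~\ref{lem:lin}, a flop with an active operand is a sum, or a product with exactly one active operand. A sum of two active numerals and such a product are recorded faithfully. A sum with one passive operand returns the name of the other, which is correct by claim 2. By claim 3, outputs named $\bot$ are $0$. Hence the tape of $S$ denotes the linear part of $S$, and Proposition~\ref{prop:compile} gives soundness.

Let $e$ be the number of flops of $S$ on passive numerals. The first phase of $\cU_k(S)$ performs exactly these. By \eqref{eq:fwd}, the second performs $a+s$ flops, and $e+a+s\le\Fl(S)$. Each flop of the second phase is a sum or a product that depends on a reached node, so it has an active operand.
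\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:T}]
The matrix entry of a tape for an input and an output is the sum, over the paths between them, of the products of the weights. Reversal is a bijection on paths that preserves these products. So the reverse tape denotes the transpose, with the coordinates listed in reverse order. Soundness follows from the previous proof and Proposition~\ref{prop:compile}.

Call a node of the tape of $S$ \emph{live} if it has a path to an output. These are exactly the reached nodes of the reverse tape. An input or internal node is live exactly when the numeral for which it was created is live. Let $a'$ and $s'$ count the live nodes created by $\s{plus}$ and by $\s{times}$. The edges with a reached tail in the reverse tape are the edges with a live head in the original one. So for the reverse tape
\[
\mu=s',\qquad\varepsilon=2a'+s'+h(S),\qquad\nu=a'+s'+\ell(S).
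\]
The first phase performs the $e$ flops on passive numerals. Hence
\[
\Fl(\cT_k(S))=e+a'+s'+h(S)-\ell(S).
\]
Finally $\Fl(S)=e+a'+s'+\omega(S)$, by the definition of $\omega$.
\end{proof}

\section{Translations of Fixed Type}\label{app:lower}

The idea is that a cheap transpose would let the type $B$ count to a large number, which a finite model forbids. We first need a lemma on trees. A node counts as its own ancestor.

\begin{lemma}\label{lem:comb}
Let $w\ge1$ and $m\ge(4w)^K$. Consider a tree with root on level $0$ and at most $wm$ nodes on levels $1,\dots,m$. Suppose that a node $y_i$ is chosen on each level $i\ge1$. Then there are levels
\[
e_1\le i_1<e_2\le i_2<\dots<e_K\le i_K
\]
and nodes $x_1,\dots,x_K$ on one branch, such that $x_r$ is on level $e_r\ge1$ and is an ancestor of $y_{i_r}$.
\end{lemma}

\begin{proof}
Let $I_0$ be the set of levels in $\{1,\dots,m\}$ with at most $2w$ nodes. Then $|I_0|\ge m/2\ge(4w)^{K-1}$.

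Given a non-empty $I_{r-1}$, let $e_r=\min I_{r-1}$. Some node $x_r$ on level $e_r$ is an ancestor of $y_i$ for at least $|I_{r-1}|/2w$ indices $i\in I_{r-1}$. Let $i_r$ be the least of these indices, and $I_r$ the set of the others. If $|I_{r-1}|\ge4w$, then $|I_r|\ge|I_{r-1}|/4w$. Hence $I_0,\dots,I_{K-1}$ are non-empty, and we can take $K$ steps.

By construction $e_r\le i_r<e_{r+1}$. Both $x_r$ and $x_{r+1}$ are ancestors of $y_{i_{r+1}}$, so $x_r$ is an ancestor of $x_{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $w=m^{1/K}/4$, and suppose for a contradiction that $\Fl(S')<qmw/2$.

\emph{Step 1: a tree for each call.} Consider the circuit of $S'$. Introduce an indeterminate $Y_x$ for each gate $x$ that applies an uninterpreted primitive. Expanding sums and products gives each wire a \emph{gate polynomial} over $\mathbb N$ in $\theta_i,a_j,v$ and the $Y_x$. The value of the wire in $\mathbb F$ is obtained by renaming each $Y_x$ to the atom computed by $x$.

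No cancellation can occur in this renaming. So if a wire has value $\theta_i$ or $a_j$, this is also its gate polynomial. If it has value $z_{ij}$ with $i\ge1$, its gate polynomial is a single $Y_x$. And the $i$-th output has gate polynomial $v\sum_jY_{y_{ij}}$, for certain gates $y_{ij}$ of value $z_{ij}$.

For each $j$, form a tree with root $a_j$ whose level $i$ consists of the $g$-gates of value $z_{ij}$. The parent of a gate is given by the gate polynomial of its second operand. The atoms $z_{ij}$ are distinct, so the trees are disjoint. Each has at least $m$ gates, which forces $w>2$.

At least $q/2\ge Km^{2K}$ of the trees have at most $wm$ gates. Apply Lemma~\ref{lem:comb} to each of these, with the chosen nodes $y_{ij}$. There are at most $m^{2K}$ possible sequences of levels. So there are $K$ indices $j_1,\dots,j_K$ that share one sequence $(e_r,i_r)_{r\le K}$.

\emph{Step 2: the circuit counts.} We now run $S'$ nondeterministically over the semiring $\{0,1\}^2$, with componentwise disjunction and conjunction. Call $(1,0)$ \emph{holding}, $(0,1)$ \emph{firing} and $(0,0)$ \emph{idle}. Interpret
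\[
g(x,y)\in\begin{cases}
\{y\}&\text{if }x\ne(1,1),\\
\{\text{holding},\text{firing}\}&\text{if }x=(1,1)\text{ and }y\text{ is holding},\\
\{\text{idle}\}&\text{otherwise}.
\end{cases}
\]
All other uninterpreted primitives return idle. Natural numerals have their semiring meaning. Give $v$ and $\theta_{e_1},\dots,\theta_{e_K}$ the label $(1,1)$, and make the other $\theta_i$ idle. For $0\le t\le K$, \emph{experiment $t$} makes $a_{j_1},\dots,a_{j_t}$ holding and the other $a_j$ idle.

The circuit is unchanged, and the label of a wire is the value of its gate polynomial. Hence a tree node inherits the label of its parent, except on the levels $e_r$. On these levels a child of a holding node may hold or fire, and every other node is idle. The second bit of output $i$ is $1$ exactly when some $y_{ij}$ fires. The \emph{score} of a run is the number of $r$ for which output $i_r$ has second bit $1$.

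A tree with an idle root is idle throughout. In a tree with a holding root, $y_{i_r,j}$ has the label of the node $x_r$ of Lemma~\ref{lem:comb}, because no level $e_{r'}$ lies in $(e_r,i_r]$. The nodes $x_1,\dots,x_K$ lie on one branch. So at most one of them fires, and any prescribed one can be made to fire. The choices in different trees are independent. Therefore the largest score in experiment $t$ is exactly $t$. In particular, the $K+1$ experiments have pairwise different sets of possible results.

\emph{Step 3: the type $B$ cannot count.} We use the call-by-value semantics for the powerset monad. Let $\sem\R=\{0,1\}^2$, let $\sem1$ and $\sem\top$ be singletons, and let $\sem{\oc A}=\sem A$. Both products are cartesian products, and $\sem{A\lo A'}$ is the set of functions from $\sem A$ to subsets of $\sem{A'}$. Then $\sem A$ has $\|A\|$ elements. In an environment $\eta$, a term of type $A$ denotes a subset of $\sem A$:
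\begin{gather*}
\sem x\eta=\{\eta(x)\},\qquad\sem{\lambda p.M}\eta=\{d\mapsto\sem M\eta[d/p]\},\qquad\sem{\oc M}\eta=\sem M\eta,\\
\sem{MM'}\eta=\bigcup\{\varphi(d):\varphi\in\sem M\eta,\ d\in\sem{M'}\eta\}.
\end{gather*}
Pairs denote products of sets, and constants are interpreted as in Step~2.

Values denote singletons, so $\beta$-steps preserve denotations. A flop denotes the set of its possible results, and evaluation contexts preserve unions. By induction on the length of the run, a closed term of type $\R^m$ therefore denotes its set of possible results.

Apply this to the closed term that runs $D[C]$ on the inputs $\theta_i$ and the cotangent $v$. The experiments differ only in the labels of the $a_j$, which occur only in $C$. Since the semantics is compositional, the set of possible results is determined by the subset $\sem C$ of $\sem B$. There are $2^{\|B\|}\le K$ such subsets. This contradicts Step~2.

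Hence $\Fl(S')\ge qmw/2=qm^{1+1/K}/8$. The second inequality follows from $\Fl(S_{m,q})<3mq$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
For $x\ge4$ we have $2^{x^2}\le2^{2^x}$. So a type $B$ of depth at most $d$ satisfies $\|B\|\le\tow(2d+2)$. Take $K=\tow(2d+3)$, $m=(25\gamma)^K$ and $q=2Km^{2K}$. By Theorem~\ref{th:lower}, a semiring transpose of $S_{m,q}$ that splits at such a type performs at least $25\gamma mq/8$ flops. This exceeds $3\gamma mq=\gamma(\Fl(S_{m,q})+1)$. The hypothesis therefore forces
\[
N<N(S_{m,q})\le2^{cK^2\log(25\gamma)}\le\tow(2d+2c_\gamma)
\]
for a suitable integer $c_\gamma$. This is the first claim.

For the converse, let $k=\log^*N$. The only numeral that $\cT_k$ introduces is $0$. The path argument in the proof of Theorem~\ref{th:T} is valid in every commutative semiring. So $\cT_k(S_{m,q})$ is a semiring transpose, and it performs $3mq-m$ flops. The symbols $a_j$ occur only in $(\s{Cl}_q^\dagger)^\circ$. This subterm becomes closed when it is given its own copy of the libraries, which changes neither the results nor the flops. Its type has depth $O(k)$ by Proposition~\ref{prop:trans}.
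\end{proof}

\end{document}
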